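# A Sharp Limit for One-Step Lovász-Simonovits Theorems on Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamal and Bagchi proved a Lovász-Simonovits theorem for the averaging diffusion on hypergraphs and deduced convergence in $O(\phi_H^{-2}\log\Delta)$ steps, where $\phi_H$ is the conductance and $\Delta$ is the total volume. We determine how far theorems of this kind can be improved on each connected hypergraph. Let $\gamma$ be the least amount by which one step lowers the Lovász-Simonovits curve of a measure supported on at most half the volume. Any argument that passes only the curve from one step to the next needs at least $1/(4\gamma)$ steps to certify convergence. One such argument needs only $O(\gamma^{-1}\log^*(\kappa d_{\max}))$ steps, where $\kappa$ is the largest hyperedge size and $d_{\max}$ is the largest degree. If only the averaging inside hyperedges is counted, the factor becomes $\log^*\kappa$. We construct hypergraphs, with repeated hyperedges, on which both iterated logarithms are necessary. We also find the corresponding limit for averaging-based personalized PageRank, up to a constant factor.

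## 1 INTRODUCTION

Many local clustering algorithms run a diffusion from a seed vertex and then sweep over the resulting vector. Their analysis often goes through the Lovász-Simonovits curve, which records the largest mass that the diffusion places on each amount of volume [1, 15]. One shows that every step pushes the curve down, and then iterates.

Kamal and Bagchi [10] carried this method over to the linear *averaging diffusion* on hypergraphs. Their Theorem 4.3 bounds the new curve in terms of the old curve and the conductance. Their Theorem 4.4 iterates this bound and uses no other property of the diffusion.

There are many ways to try to improve these results. One could replace conductance by a finer parameter, treat different volumes differently, or follow the variance or the entropy, both of which are determined by the curve. We ask what the best of all such arguments proves on a given hypergraph.

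The answer is governed by a single number, which we call the *Lovász-Simonovits constant* $\gamma$. Its definition asks only that one step lower the curve at some point. That point may change from step to step, and the curve may move only in a narrow window around it, so the drops do not simply add up. We show that they add up to within an iterated logarithm, and that this loss does occur.

Our contributions are the following.

- **A lower bound for every connected hypergraph.** No one-step argument about the curve certifies convergence in fewer than $1/(4\gamma)$ steps (Theorem 4.5).
- **A convergence theorem that nearly meets it.** Within $O(\gamma^{-1}\log^*(\kappa d_{\max}))$ steps, convergence can be certified (Theorem 4.5). If we count only the averaging inside hyperedges, the factor is $\log^*\kappa$, which is a constant on 2-graphs.
- **A construction showing that the iterated logarithm is necessary** in both versions, when repeated hyperedges are allowed (Theorem 4.6).
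- **Consequences** for personalized PageRank and for regular hypergraphs whose vertices are relabelled over time (Section 5).

The lower bounds concern a method of analysis. They do not restrict arguments that remember which vertices hold the mass. Section 6.2 shows that the diffusion itself can be faster than every one-step bound by a factor of order $\log\Delta$, and by no more.

## 2 RELATED WORK

*Hypergraph diffusions.* Takai et al. [19] applied the Lovász-Simonovits method to a non-linear PageRank. Kamal and Bagchi treated the averaging diffusion [10], and later proved Cheeger inequalities, with tight examples, for a closely related Laplacian [11]. Such examples show that a bound cannot be improved as a function of the conductance. Our lower bound holds for each hypergraph separately, whatever parameters the argument uses.

*Refinements of conductance.* Blocking conductance [12], evolving sets [17] and the spectral profile [6] give mixing bounds that use expansion at every volume. The earlier result closest to ours in spirit is due to Kozma [13]. He showed that the spectral profile determines the uniform mixing time up to a $\log\log$ factor, and that this factor is necessary. For total variation, Ding and Peres [5] and Hermon and Peres [8] showed that small changes to a graph can change its mixing time by an unbounded factor, which limits all robust geometric bounds. We know of no earlier characterization of the best bound obtainable from the curve.

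*Rearranged and dynamic walks.* Chatterjee and Diaconis [4] and Ben-Hamou and Peres [3] insert a permutation between the steps of a chain to speed it up. Sauerwald and Zanetti [18] bound mixing times on changing graphs that share a stationary measure. For regular hypergraphs, our question is how much a sequence of permutations can slow the diffusion down.

*Borrowed ideas.* The clipped densities in Section 7.1 are the flattest approximations of majorization theory [7, 9]. The proof of Lemma 4.4 adapts the truncation method for Sobolev inequalities [2].

## 3 PRELIMINARIES

### 3.1 Definitions

Let $H=(V,E)$ be a connected hypergraph with at least two vertices. Loops and repeated hyperedges are allowed, and a loop adds 1 to the degree. We write $d(v)$ for the degree, $\operatorname{vol}(S)=\sum_{v\in S}d(v)$ and $\Delta=\operatorname{vol}(V)$. The conductance $\phi_H$ is the least ratio of the number of hyperedges cut by $S$ to $\operatorname{vol}(S)$, over sets with $0<\operatorname{vol}(S)\le\Delta/2$.

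As in [10], each vertex has one *duplicate* in each hyperedge that contains it. The set of duplicates is $\Omega=\{(v,e):v\in e\}$, and $|\Omega|=\Delta$. We regard functions on $V$ as functions on $\Omega$, and put $\langle f\rangle=\sum_{a\in\Omega}f(a)$.

A *density* is a function $f:V\to[0,\infty)$ with $\langle f\rangle=1$. It represents the probability measure $d(v)f(v)$. Its total variation distance from the stationary density $1/\Delta$ is
$$\delta(f)=\langle (f-1/\Delta)_+\rangle=\langle(1/\Delta-f)_+\rangle .$$

The letters $c,C,C_1,\dots$ denote positive absolute constants, and $a\wedge b=\min(a,b)$. For $K\ge2$, $\log^*K$ is the number of applications of $\log_2$ needed to bring $K$ to at most 1.

### 3.2 Diffusions on hypergraphs

Let $\operatorname{avg}_e f$ be the mean of $f$ on the hyperedge $e$. The averaging diffusion $\mathcal A$ first averages inside each hyperedge, and then averages over the duplicates of each vertex. We call the first phase $\mathcal B$:
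$$\mathcal Bf(v,e)=\operatorname{avg}_e f,\qquad \mathcal Af(v)=\frac1{d(v)}\sum_{e\ni v}\operatorname{avg}_e f .$$
The proof in [10] takes no credit for the mass moved in the second phase, so we study both operators.

Let $\mathcal M$ be either one. Then $\mathcal Mf(a)$ is a weighted mean of values of $f$, and $\langle\mathcal Mf\rangle=\langle f\rangle$. Every non-zero weight is at least $1/D_{\mathcal M}$, where
$$D_{\mathcal B}=\kappa,\qquad D_{\mathcal A}=\kappa\, d_{\max}.$$
We omit the subscript $\mathcal M$ when the operator is fixed.

## 4 THE LIMIT OF ONE-STEP CURVE ARGUMENTS

### 4.1 Terminology and the Lovász-Simonovits constant

The *Lovász-Simonovits curve* $I_f(x)$, for $0\le x\le\Delta$, is the sum of the $x$ largest values of $f$ on $\Omega$, interpolated linearly between integers. Put $L_f(\theta)=\langle(f-\theta)_+\rangle$. Then
$$I_f(x)=\min_\theta\big(\theta x+L_f(\theta)\big),\qquad L_f(\theta)=\max_x\big(I_f(x)-\theta x\big).\tag{1}$$
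Hence $I_f\le I_g+\eta$ everywhere if and only if $L_f\le L_g+\eta$ everywhere. For a density, $\delta(f)=\max_x(I_f(x)-x/\Delta)$. Averaging never raises the curve, so $I_{\mathcal Af}\le I_{\mathcal Bf}\le I_f$.

**Definition 4.1.** A *relaxed trajectory* for $\mathcal M$ is a sequence of densities $f_0,f_1,\dots$ with $I_{f_{k+1}}\le I_{\mathcal Mf_k}$ for all $k$. The *Lovász-Simonovits time* $\tau_{\mathcal M}$ is the least $k$ such that $\delta(f_k)\le1/4$ for every relaxed trajectory.

The diffusion $\mathcal A^kf_0$ is a relaxed trajectory for both operators, and $\tau_{\mathcal A}\le\tau_{\mathcal B}$.

To interpret $\tau_{\mathcal M}$, call a sequence of properties $\mathcal P_0,\mathcal P_1,\dots$ of curves a *one-step argument* if:

1. every density satisfies $\mathcal P_0$;
2. each $\mathcal P_k$ passes from a curve to all lower curves with the same total mass;
3. for every density $f$, if $I_f$ satisfies $\mathcal P_k$, then $I_{\mathcal Mf}$ satisfies $\mathcal P_{k+1}$.

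The properties may depend on $H$ in any way. The induction behind [10, Theorem 4.4] is an example, with $\mathcal P_k$ the bound
$$I(x)\le x/\Delta+\min\{\sqrt x,\sqrt{\Delta-x}\}\,(1-\phi_H^2/8)^k .$$
Inductions on the variance or the entropy are also examples, since lowering the curve cannot increase $\langle\Psi(f)\rangle$ for convex $\Psi$ [16].

By induction, the $k$th term of every relaxed trajectory satisfies $\mathcal P_k$. Conversely, we may take $\mathcal P_{k+1}$ to be "lies below $I_{\mathcal Mf_k}$ for some relaxed trajectory". So $\tau_{\mathcal M}$ is exactly the earliest time at which a one-step argument can certify $\delta\le1/4$.

**Definition 4.2.** Let $\operatorname{drop}(f)=\max_x\big(I_f(x)-I_{\mathcal Mf}(x)\big)$. The *Lovász-Simonovits constant* is
$$\gamma_{\mathcal M}=\min\{\operatorname{drop}(f): f\text{ a density},\ \operatorname{vol}(\operatorname{supp}f)\le\Delta/2\}.$$

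We work with the *flux* of $f:V\to\mathbb R$ at level $\theta$, defined by $\ell_f(\theta)=L_f(\theta)-L_{\mathcal Mf}(\theta)$. By (1), $\operatorname{drop}(f)=\max_\theta\ell_f(\theta)$. Since $\mathcal M$ preserves totals and $u-(u-w)_+=\min(u,w)$,
$$\ell_f(\theta)=\sum_{a\in\Omega}\min\big\{\mathcal M(f-\theta)_+(a),\ \mathcal M(\theta-f)_+(a)\big\}.\tag{2}$$
For $\mathcal B$ this reads
$$\ell_f(\theta)=\sum_{e\in E}\min\Big\{\sum_{v\in e}(f(v)-\theta)_+,\ \sum_{v\in e}(\theta-f(v))_+\Big\}.\tag{3}$$
The flux is continuous in $\theta$ and vanishes outside $(\min f,\max f)$. A non-constant function is non-constant on some hyperedge, so $0<\gamma_{\mathcal B}\le\gamma_{\mathcal A}\le1$.

**Lemma 4.3.** The flux has the following properties.

(a) $\ell_{\max(f,g)}\le\ell_f+\ell_g$, and $\ell_{tf}(t\theta)=|t|\,\ell_f(\theta)$ for real $t$.

(b) If $F_1,\dots,F_m$ are non-decreasing and their sum is $K$-Lipschitz, then $\sum_j\ell_{F_j(f)}(F_j(\theta))\le K\ell_f(\theta)$.

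(c) If $\theta\le\theta'$, then $\ell_f(\theta)\le\ell_f(\theta')+\ell_{f\wedge\theta'}(\theta)$.

(d) If $f\ge0$, $\theta\ge0$ and $\theta'\ge(D+1)\theta$, then $\ell_f(\theta)=\ell_{f\wedge\theta'}(\theta)$.

*Proof.* We argue term by term in (2).

(a) The first entry of the minimum for $\max(f,g)$ is at most the sum of the first entries for $f$ and $g$. Its second entry is at most each of their second entries. The scaling rule is immediate.

(b) The first entries for the functions $F_j(f)$ sum to at most $K$ times the first entry for $f$. The same holds for the second entries.

(c) We have $(f-\theta)_+=(f-\theta')_++(f\wedge\theta'-\theta)_+$ and $(\theta-f)_+=(\theta-f\wedge\theta')_+\le(\theta'-f)_+$.

(d) Truncation leaves the second entry unchanged, and that entry is at most $\theta$. If truncation changes the first entry, its new value is still at least $(\theta'-\theta)/D\ge\theta$. ∎

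**Lemma 4.4.** Let $g:V\to\mathbb R$, and let $G\subset\mathbb R$ be compact. Suppose that $\ell_g(\theta)\le\eta$ and $\operatorname{vol}\{g>\theta\}\le\Delta/2$ for all $\theta\in G$. Then
$$\int_G\operatorname{vol}\{g>\theta\}\,d\theta\le\eta/\gamma .$$

*Proof.* Assume that $G$ is non-empty. Let $F(t)$ be the Lebesgue measure of $G\cap(-\infty,t]$. The integral equals $\langle F(g)\rangle$, and $F(g)$ is supported in $\{g>\min G\}$. The map $F$ is non-decreasing and 1-Lipschitz, and it takes each of its values on $G$. By Lemma 4.3(b), $\operatorname{drop}(F(g))\le\eta$. Now apply Definition 4.2 after normalizing. ∎

Applying the lemma to $f$ with $G=[1/\Delta,\max f]$, or to $-f$ with $G=[-1/\Delta,0]$, gives
$$\operatorname{drop}(f)\ge\gamma\,\delta(f)\quad\text{for every density }f.\tag{4}$$

### 4.2 A lower bound and a matching convergence theorem

**Theorem 4.5.** For every connected hypergraph and each $\mathcal M\in\{\mathcal A,\mathcal B\}$,
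$$\frac1{4\gamma_{\mathcal M}}\ \le\ \tau_{\mathcal M}\ \le\ C\,\frac{\log^*D_{\mathcal M}}{\gamma_{\mathcal M}} .$$
Moreover, every relaxed trajectory, and in particular the averaging diffusion, satisfies
$$0\le I_{f_k}(x)-\frac x\Delta\le2\exp\Big(-\frac{c\,\gamma_{\mathcal M}\,k}{\log^*D_{\mathcal M}}\Big)\qquad(0\le x\le\Delta).$$

**Theorem 4.6.** For every power of two $m\ge4$ there is a connected hypergraph, with repeated hyperedges, such that $\log^*\Delta=O(m)$ and
$$\tau_{\mathcal M}\ge\frac{m}{80\,\gamma_{\mathcal M}}\qquad\text{for both }\mathcal M=\mathcal A\text{ and }\mathcal M=\mathcal B.$$

Both proofs are in Section 7. Since $D_{\mathcal M}\le\Delta^2$, the theorems show that the supremum of $\gamma_{\mathcal M}\tau_{\mathcal M}$ over hypergraphs with $D_{\mathcal M}\le K$ is $\Theta(\log^*K)$.

*Remark.* The gain over the conductance bound can be polynomial. Taking $\theta=\operatorname{avg}_ef$ in (3) shows that $f$ varies by at most $2\operatorname{drop}(f)$ on each hyperedge. Hence $1/\gamma_{\mathcal B}\le2\Delta\operatorname{diam}(H)$. For two hyperedges of size $r$ that share one vertex, Theorem 4.5 gives $O(r\log^*r)$ steps, while [10, Theorem 4.4] gives $O(r^2\log r)$.

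## 5 APPLICATIONS TO APPRH AND CHANGING HYPERGRAPHS

### 5.1 The APPRH vector

The averaging-based personalized PageRank (APPRH) of [10], with seed density $s$ and teleportation constant $\alpha\in(0,1)$, is the density $p=\alpha s+(1-\alpha)\mathcal Ap$. As in the analysis of Andersen, Chung and Lang [1], this equation gives a curve inequality that holds for every seed:
$$I_p\le\alpha+(1-\alpha)I_{\mathcal Ap}.\tag{5}$$

**Proposition 5.1.** Every density satisfying (5) has $\delta(p)\le\alpha/\gamma_{\mathcal A}$. Some density satisfying (5) has $\delta(p)\ge\min\{1/4,\ \alpha/(8\gamma_{\mathcal A})\}$.

*Proof.* Inequality (5) gives $\operatorname{drop}(p)\le\alpha$, so the first claim follows from (4).

Let $f$ attain $\gamma=\gamma_{\mathcal A}$. It vanishes on at least half the volume, so $\delta(f)\ge1/2$. On $[\Delta/2,\Delta]$, the difference $I_f-I_{\mathcal Af}=1-I_{\mathcal Af}$ is convex and vanishes at $\Delta$. Hence $I_f(x)-I_{\mathcal Af}(x)\le2\gamma(1-x/\Delta)$ for all $x$.

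Put $\varepsilon=\min\{1/2,\alpha/(4\gamma)\}$ and $p=\varepsilon f+(1-\varepsilon)/\Delta$. Then
$$I_p(x)-I_{\mathcal Ap}(x)\le\tfrac\alpha2(1-x/\Delta)\le\alpha\big(1-I_{\mathcal Ap}(x)\big),$$
which is (5). Also $\delta(p)\ge\varepsilon/2$. ∎

### 5.2 Relabelled hypergraphs

**Corollary 5.2.** Let $H$ be regular. Suppose that each step of the averaging diffusion uses an arbitrarily relabelled copy of $H$. The worst-case time to reach $\delta\le1/4$ equals $\tau_{\mathcal A}$. It therefore lies between $1/(4\gamma_{\mathcal A})$ and $C\log^*(\kappa d_{\max})/\gamma_{\mathcal A}$.

*Proof.* Up to a final permutation, such a process has the form $\Pi_k\mathcal A\cdots\Pi_1\mathcal Af_0$, where the $\Pi_j$ are permutations. This is a relaxed trajectory. Conversely, for equal degrees, $I_g\le I_f$ with equal totals implies that $g$ is a convex combination of permutations of $f$ [16]. So the $k$th term of any relaxed trajectory is a convex combination of such products. The function $\delta$ is convex. ∎

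## 6 EXAMPLES

### 6.1 A hypergraph that forces the iterated logarithm

The construction has $m$ classes of gadgets. A relaxed trajectory can hold mass in each class for about $1/\beta$ steps and then pass it to the next class. A single function cannot benefit from all the classes, because their leaks all produce flux at one common level.

*Parameters.* Fix a power of two $m\ge4$. Define, downwards in $j$,
$$w_m=m^3,\qquad W_j=w_j^3,\qquad w_j=8m\,W_{j+1}2^{W_{j+1}}w_{j+1}\quad(j<m).$$
Put
$$T=W_1,\quad M_j=\frac T{W_j},\quad\beta=\frac m{8T},\quad a_j=\frac{w_j}T,\quad b_j=\frac1{mM_j}.$$
Then $\beta\le a_j\le 1/4$ and $\beta\le b_j\le1/4$. For $1\le j\le m$ and $1\le i\le W_j$, define
$$x_{1,1}=8T^2,\qquad x_{j,i}=2^{i-1}x_{j,1},\qquad Y_j=x_{j,W_j},\qquad x_{j+1,1}=16mW_jY_j.$$

*Gadgets.* Write $x=x_{j,i}$. Gadget $(j,i)$ belongs to class $j$. It has a *trap* vertex $s$, a *partner* vertex $s'$, and a *reservoir* $R$ of $Y_j/(\beta x)$ vertices. All gadgets share a *hub* $O$. The hyperedges of the gadget are as follows.

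| Hyperedge | Number of copies |
|---|---|
| $\{s,s'\}$ | $a_jx$ |
| $\{s\}\cup R$ | $\beta x$ |
| $\{s'\}\cup O$ | $a_jx$ |
| $\{v\}\cup O$, for each $v\in R$ | $b_j\beta x$ |

All these numbers are positive integers. Add loops so that $d(s)=d(s')=x$. Note that $\operatorname{vol}(R)=(1+b_j)Y_j\le2Y_j$.

Let $X$ be the total volume outside $O$. It does not depend on $|O|$, and we set $|O|=4X$. Let $q$ be the number of hyperedges containing $O$. Then $1\le q\le X$ and $\Delta=X+4Xq$.

*Two estimates.* The recurrences make $w_jW_jY_j$ independent of $j$. Also $X\le\sum_j(4+2W_j)Y_j\le6W_mY_m$. Therefore
$$a_jb_jY_j=\frac{w_mW_mY_m}{mT^2}\ge\frac{m^2X}{6T^2}\ge10\beta^2X.\tag{6}$$
Each $w_j$ is at most doubly exponential in $w_{j+1}$, and $\Delta\le5X^2$ is at most doubly exponential in $w_1$. Hence $\log^*\Delta=O(m)$.

### 6.2 A hypergraph on which the diffusion beats every one-step argument

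Let $t_{\rm mix}$ be the least $k$ with $\delta(\mathcal A^kf)\le1/4$ for all densities $f$.

**Proposition 6.1.** Always $\tau_{\mathcal A}=O(t_{\rm mix}\log\Delta)$. For integers $m\ge1$ and $1\le r\le2^m$, there is a 2-graph with loops and parallel edges that has $\log\Delta=\Theta(m)$, $t_{\rm mix}=O(r)$ and $\tau_{\mathcal A}\ge rm/24$.

*Proof.* The operator $\mathcal A$ is reversible and positive semidefinite. Let $\lambda$ be its spectral gap. Induction on the variance gives $\tau_{\mathcal A}=O(\lambda^{-1}\log\Delta)$, and $t_{\rm mix}\ge\max\{1,(\lambda^{-1}-1)\ln2\}$ by [14, Theorem 12.5].

For the example, take a vertex $o$ and vertices $s_j,v_j$ for $1\le j\le m$. Use $2^j$ copies each of $\{s_j,v_j\}$ and $\{v_j,o\}$. Add loops so that $d(s_j)=r2^j$ and $d(o)=15\Delta/16$.

From any start, the walk reaches $o$ in expected time $O(r)$. By stationarity, a walk started at $o$ is away from $o$ at any given time with probability at most $1/15$. Thus $t_{\rm mix}=O(r)$.

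Let $g=\sum_j2^{-j}\mathbf 1_{s_j}$, so that $\langle g\rangle=rm$. At a level $\theta>0$, only the vertices $s_j,v_j$ with $2^{-j}>\theta$ contribute to (2). Bounding each term by its second entry gives $\ell_g(\theta)\le3\theta\sum_{2^j<1/\theta}2^j\le6$. So $\gamma_{\mathcal A}\le6/(rm)$, and Theorem 4.5 applies. ∎

## 7 PROOFS

### 7.1 The lower bound in Theorem 4.5

Let $f$ attain $\gamma$, so that $\delta(f)\ge1/2$. For $0\le s<1/2$, choose $0\le a<1/\Delta<b\le\max f$ with
$$\langle(a-f)_+\rangle=\langle(f-b)_+\rangle=s .$$
Let $f^{[s]}$ be $f$ clipped to the interval $[a,b]$. It is a density. Checking the ranges $\theta\le a$, $a\le\theta\le b$ and $\theta\ge b$ gives
$$L_{f^{[s]}}(\theta)=\max\{L_f(\theta)-s,\ (1-\theta\Delta)_+\}.$$

By Lemma 4.3(b), the flux of $f^{[s]}$ is at most $\gamma$ at every level. Any function with total 1 has $L(\theta)\ge(1-\theta\Delta)_+$. So, when $s+\gamma<1/2$,
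$$L_{\mathcal Mf^{[s]}}(\theta)\ge\max\{L_f(\theta)-s-\gamma,\ (1-\theta\Delta)_+\}=L_{f^{[s+\gamma]}}(\theta).$$
Thus the densities $f_k=f^{[k\gamma]}$, for $k\gamma<1/2$, begin a relaxed trajectory. They satisfy $\delta(f_k)\ge1/2-k\gamma$, which exceeds $1/4$ for $k<1/(4\gamma)$. ∎

### 7.2 The upper bound in Theorem 4.5

We splice the terms of a slow trajectory into one function that has large mass and small flux at most levels. Lemma 4.4 then bounds that mass.

**Proposition 7.1.** Let $p_1,\dots,p_N$ be non-zero, non-negative functions on $V$, each supported on volume at most $\Delta/2$. Suppose that
$$L_{p_{k+1}}(\theta)\le L_{p_k}(\theta)-\ell_{p_k}(\theta)\qquad(\theta\ge0,\ k<N).\tag{7}$$
Then $\sum_k\langle p_k\rangle\le C\gamma^{-1}(\log^*D)\,\langle p_1\rangle$.

*Deduction of the upper bound.* Given a relaxed trajectory, put $p_k^\pm=(\pm(f_k-1/\Delta))_+$. Both functions have total $\delta(f_k)$. For $\theta\ge0$,
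$$L_{p_k^+}(\theta)=L_{f_k}(1/\Delta+\theta),\qquad L_{p_k^-}(\theta)=L_{f_k}(1/\Delta-\theta)-\theta\Delta .$$
Lemma 4.3(a) and (b) give $\ell_{p_k^\pm}(\theta)\le\ell_{f_k}(1/\Delta\pm\theta)$. So both sequences satisfy (7), and so do their subsequences.

For each $k$, at least one of $p_k^+,p_k^-$ is supported on volume at most $\Delta/2$. Apply Proposition 7.1 to finite parts of the two resulting subsequences. Since $\delta(f_k)$ is non-increasing, we get
$$\sum_{k\ge0}\delta(f_k)\le2C\gamma^{-1}(\log^*D)\,\delta(f_0).$$
The same bound holds for every tail of the trajectory. Hence $\delta$ halves every $O(\gamma^{-1}\log^*D)$ steps, which proves the remaining claims of Theorem 4.5. ∎

To prove Proposition 7.1, scale so that $\langle p_1\rangle=1$. We first choose, for each $p_k$, a slowly varying substitute for the slope of its curve at volume $e^z$. Let $\omega(r)=\frac12(1+|r|)^{-2}$, a probability density on $\mathbb R$.

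**Lemma 7.2.** There are numbers $t_{k,z}>0$, for $1\le k\le N$ and $z\in\mathbb Z$, such that:

(i) $e^{1/3}\le t_{k,z}/t_{k,z+1}\le e^5$, and $e^{y}t_{k,y}\le16(1+|y-z|)^2e^zt_{k,z}$ for all $y\in\mathbb Z$;

(ii) $\sum_ze^zt_{k,z}\le2\langle p_k\rangle$;

(iii) $\operatorname{vol}\{p_k>\sigma\}\le11e^z\,(t_{k,z}/\sigma)\,\big(1+|\ln(\sigma/t_{k,z})|\big)^2$ for all $\sigma>0$;

(iv) $\sum_k\int\ell_{p_k}(t_{k,z}e^r)\,\omega(r)\,dr\le1$ for every $z$.

*Proof.* Fix $p=p_k$, and define
$$\widetilde L_p(t)=\int L_p(te^r)\,\omega(r)\,dr,\qquad\rho(u)=\int e^{u+r}\operatorname{vol}\{p>e^{u+r}\}\,\omega(r)\,dr .$$
The function $\widetilde L_p$ is convex, with derivative $-\rho(\ln t)/t$. We have $0<\rho\le\langle p\rangle$. The inequality $\omega(r')\le(1+|r-r'|)^2\omega(r)$ gives
$$\rho(u')\le(1+|u-u'|)^2\rho(u).\tag{8}$$
So $\rho(\ln t)/t$ decreases continuously from $\infty$ to $0$. Choose $t_z=t_{k,z}$ with $\rho(\ln t_z)=e^zt_z$. Then $t_z$ decreases in $z$, and it attains
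$$\Phi_z(p)=\inf_{t>0}\big(e^zt+\widetilde L_p(t)\big)\in[0,\langle p\rangle].$$

(i) Put $j=|y-z|$ and $v=|\ln(t_y/t_z)|$. By (8), $|v-j|\le2\ln(1+v)$. The right side is at most $2v$, and also at most $(v+3)/2$. Hence $j/3\le v\le2j+3$. The first claim is the case $j=1$, and the second follows from (8).

(ii) Using $t_z$ in the infimum for $z-1$ gives $\Phi_z(p)-\Phi_{z-1}(p)\ge(1-1/e)e^zt_z$. Sum over $z$.

(iii) Restricting the integral to $r\in[-1,0]$ gives $\rho(\ln\sigma)\ge\sigma\operatorname{vol}\{p>\sigma\}/(4e)$. Now apply (8).

(iv) By (7), the $k$th summand is at most $\Phi_z(p_k)-\Phi_z(p_{k+1})$. This also holds for $k=N$ with $p_{N+1}=0$, because $\ell\le L$. The sum telescopes. ∎

*Proof of Proposition 7.1.* Write $S=\sum_k\langle p_k\rangle$.

**Step 1: the chosen levels capture the mass.** Let $x_{k,z}=\operatorname{vol}\{p_k>t_{k,z}\}$. By (iii), $x_{k,z}\le11e^z$, so $x_{k,z}=0$ for $z\le-3$. Put $Z=\lceil\ln(2\Delta)\rceil$ and $\mathcal Z=\{-2,\dots,Z\}$. By (ii), $t_{k,Z}\le\langle p_k\rangle/\Delta$. Integrating over level sets,
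$$\langle p_k\rangle\le\frac\Delta2t_{k,Z}+\sum_{z\in\mathcal Z}t_{k,z-1}x_{k,z}.$$
With (i) and $c_0=e^{-5}/2$, this gives
$$\sum_k\sum_{z\in\mathcal Z}t_{k,z}x_{k,z}\ge c_0S.\tag{9}$$

**Step 2: splicing.** Put $h_z=\sum_kt_{k,z}$. These numbers also satisfy (i), and $\sum_ze^zh_z\le2S$. Define a taper $\varphi$ by
$$\varphi(0)=0,\qquad\varphi(e^{-s})=e^{-s}(1+s)^{-6}\quad(s\ge0),\qquad\varphi=1\text{ on }[1,\infty).$$
For each $z\in\mathcal Z$, pick a random index $k(z)$, equal to $k$ with probability $t_{k,z}/h_z$. Set
$$u_z=h_z\,\varphi\big(p_{k(z)}/t_{k(z),z}\big),\qquad g=\max_{z\in\mathcal Z}u_z,\qquad\Lambda=\sum_{z\in\mathcal Z}\ell_{u_z}.$$
By Lemma 4.3(a), $\ell_g\le\Lambda$.

Fix $y\in\mathcal Z$ and a level $\theta$ in the band $J_y=[h_{y+1},h_y]$. For $z>y$ we have $u_z\le\theta$, so $u_z$ contributes neither volume nor flux at $\theta$.

For $z=y-i$ with $i\ge0$, define $s\ge0$ by $\theta=h_z\varphi(e^{-s})$, and put $\sigma_{k,z}(\theta)=t_{k,z}e^{-s}$. This is the level of $p_k$ that is sent to $\theta$ when $k(z)=k$. The number $\ln(h_z/\theta)$ lies both in $[s,7s]$ and in $[i/3,5(i+1)]$. Hence
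$$i/21\le s\le5(i+1).\tag{10}$$
Moreover,
$$\frac{\sigma_{k,z}(\theta)}{t_{k,y}}=\frac\theta{h_y}\cdot\frac{e^zt_{k,z}}{e^yt_{k,y}}\cdot\frac{e^yh_y}{e^zh_z}\cdot(1+s)^6 .$$
By (i) and (10),
$$c(1+i)^2\le\sigma_{k,z}(\theta)/t_{k,y}\le C(1+i)^{10}.\tag{11}$$
In particular, $|\ln(\sigma_{k,z}(\theta)/t_{k,y})|\le r_i$, where $r_i=C_1\ln(2+i)$.

**Step 3: volume.** With $k=k(z)$, the set $\{u_z>\theta\}$ is contained in $\{p_k>\sigma_{k,z}(\theta)\}$. Apply (iii) with index $y$, and then (11). For every outcome of the random choices,
$$\operatorname{vol}\{g>\theta\}\le Ce^y\sum_{i\ge0}\frac{(1+r_i)^2}{(1+i)^2}\le C_2e^y\qquad(\theta\in J_y).\tag{12}$$

**Step 4: flux.** We claim that
$$\int_{J_y}\mathbb E\,\Lambda(\theta)\,\frac{d\theta}\theta\le C_3\log^*D.\tag{13}$$

Let $F_{k,z}(\sigma)=t_{k,z}\varphi(\sigma/t_{k,z})$ and $\lambda_{k,z}(\sigma)=\ell_{F_{k,z}(p_k)}(F_{k,z}(\sigma))$. The probability of choosing $k$ cancels the scaling factor $h_z/t_{k,z}$, so
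$$\mathbb E\,\ell_{u_z}(\theta)=\sum_k\lambda_{k,z}(\sigma_{k,z}(\theta)).$$

Below $t_{k,z}$ we have $F_{k,z}'(\sigma)\le7(1+\ln(t_{k,z}/\sigma))^{-6}$, and above it the derivative is zero. By (i), $\sum_zF_{k,z}$ is $C$-Lipschitz. Lemma 4.3(b) now gives two estimates. First, for every $\sigma\ge 0$,
$$\sum_z\lambda_{k,z}(\sigma)\le C\ell_{p_k}(\sigma).\tag{14}$$
Second, put $\varepsilon_i=7(1+i/42)^{-6}$. If $\sigma\le\sigma'\le t_{k,z}e^{-i/42}$, then
$$\ell_{F_{k,z}(p_k\wedge\sigma')}(F_{k,z}(\sigma))\le\varepsilon_i\,\ell_{p_k}(\sigma).\tag{15}$$

The change of variables from $\theta$ to $\sigma=\sigma_{k,z}(\theta)$ has $d\ln\theta/d\ln\sigma=1+6/(1+s)\le7$. So (11) and (iv) give
$$U_i:=\sum_k\int_{J_y}\ell_{p_k}(\sigma_{k,y-i}(\theta))\,\frac{d\theta}\theta\le14(1+r_i)^2 .$$
Thus $\sum_i\varepsilon_iU_i\le C$.

We bound the contribution of $z=y-i$ to (13) in three ranges of $i$. Write $\sigma=\sigma_{k,z}(\theta)$.

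*Bounded $i$.* By (14), the index $i$ contributes at most $CU_i$. All indices below any fixed absolute constant therefore contribute $O(1)$.

*Large $i$.* Suppose that $i\ge42\ln(D+1)$, and put $\sigma'=(D+1)\sigma$. By (10), $\sigma'\le t_{k,z}e^{-i/42}$. The ratio $F_{k,z}(t)/t$ increases on $(0,t_{k,z}]$, so $F_{k,z}(\sigma')\ge(D+1)F_{k,z}(\sigma)$. Lemma 4.3(d) and (15) give $\lambda_{k,z}(\sigma)\le\varepsilon_i\ell_{p_k}(\sigma)$. These indices contribute at most $\sum_i\varepsilon_iU_i=O(1)$.

*Intermediate $i$.* For an integer $K\ge2$, consider the block
$$\mathcal I_K=\{i: i\ge2K,\ r_i\le K/3\}.$$
Let $\sigma_k'$ minimize $\ell_{p_k}$ on $[t_{k,y-K},\,e^{1/3}t_{k,y-K}]$. Since $\int_0^{1/3}\omega=1/8$, property (iv) gives $\sum_k\ell_{p_k}(\sigma_k')\le8$.

For $i\in\mathcal I_K$, property (i) gives
$$\sigma\le t_{k,y}e^{K/3}\le\sigma'_k\le t_{k,z}e^{-(i-K-1)/3}\le t_{k,z}e^{-i/42}.$$
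By Lemma 4.3(c) and (15),
$$\lambda_{k,z}(\sigma)\le\lambda_{k,z}(\sigma_k')+\varepsilon_i\ell_{p_k}(\sigma).$$
The level $\sigma'_k$ is the same for the whole block. By (14), the first terms, summed over $k$ and $i\in\mathcal I_K$, total at most $8C$. Also $\int_{J_y}d\theta/\theta\le5$. The second terms contribute at most $\sum_i\varepsilon_iU_i$. Hence each block contributes $O(1)$.

For $K$ above an absolute constant, $\mathcal I_K$ contains all integers from $2K$ to $2K'$, where $K'=\lceil e^{K/(6C_1)}\rceil$. Iterating $K\mapsto K'$, we cover all remaining indices below $42\ln(D+1)$ with $O(\log^*D)$ blocks. This proves (13).

**Step 5: conclusion.** Put
$$\eta=\frac{176\,C_3\log^*D}{c_0},\qquad G_y=\{\theta\in J_y:\Lambda(\theta)\le\eta\},\qquad Q=\sum_{y\in\mathcal Z}x_{k(y),y}\,|G_y| .$$
We have $|J_y|\ge h_y/4$. By (13) and Markov's inequality, $\mathbb E|J_y\setminus G_y|\le c_0h_y/176$. Using (9) and $x_{k,y}\le11e^y$,
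$$\mathbb E\,Q\ge\frac{c_0S}4-\frac{11c_0}{176}\sum_ye^yh_y\ge\frac{c_0S}8 .$$

On the other hand, $u_y=h_y$ on a set of volume at least $x_{k(y),y}$. Apply Lemma 4.4 to $g$ and the union of those $G_y$ with $C_2e^y\le\Delta/2$. Its volume hypothesis holds by (12). These indices therefore contribute at most $\eta/\gamma$ to $Q$.

Only $O(1)$ indices $y\in\mathcal Z$ remain. For each of them, apply Lemma 4.4 to $u_y$ and $G_y$, which is allowed because $u_y$ is supported on volume at most $\Delta/2$. Hence $Q\le C\eta/\gamma$ for every outcome. Comparing the two bounds gives $S=O(\gamma^{-1}\log^*D)$. ∎

### 7.3 Proof of Theorem 4.6

We use the hypergraph of Section 6.1. Since $\gamma_{\mathcal A}\ge\gamma_{\mathcal B}$, $\tau_{\mathcal B}\ge\tau_{\mathcal A}$ and $\beta T=m/8$, the next two lemmas prove the theorem.

**Lemma 7.3.** $\gamma_{\mathcal B}\ge\beta/10$.

*Proof.* Let $g\ge0$ be supported on volume at most $\Delta/2$, with flux (3) at most 1 at every level. We show that $\langle g\rangle\le10/\beta$. Write $\bar g_U$ for the mean of $g$ on a vertex set $U$.

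*The hub.* Each hub vertex has degree $q$, and $\Delta/2\le5Xq/2$. So $g$ vanishes on at least $3X/2$ hub vertices. At level $\bar g_O/2$, each of the $q$ hyperedges containing $O$ contributes at least $3X\bar g_O/4$. The mass of the hub is therefore $4Xq\bar g_O\le16/3$.

*Partners and reservoirs.* At level $1/X$, a hyperedge $\{v\}\cup O$ contributes at least $\min\{(g(v)-1/X)_+,\,3/2\}$. The total flux is at most 1, so each minimum equals its first entry.

Replace $g$ by $(g-1/X)_+$. This loses at most 1 unit of mass outside the hub, and the flux stays at most 1 by Lemma 4.3(b). We now have
$$\sum_{\text{gadgets}}\big(a_jx\,g(s')+b_jY_j\,\bar g_R\big)\le1.\tag{16}$$
Since $a_j,b_j\ge\beta$, the partners and reservoirs carry total mass at most $2/\beta$.

*Traps.* At the level midway between $g(s)$ and $g(s')$, the copies of $\{s,s'\}$ contribute $a_jx|g(s)-g(s')|/2$. With (16), this gives $a_jx\,g(s)\le3$. Put $\theta=1/(\beta X)$. By (6), every gadget satisfies
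$$\beta x\,g(s)\le3\beta/a_j\le b_jY_j\theta.\tag{17}$$
Divide the gadgets into three groups.

1. Those with $g(s)\le4\theta$ have total trap mass at most $4\theta X=4/\beta$.
2. Among the rest, those with $\bar g_R>\theta$ have total trap mass at most $1/\beta$, by (16) and (17).
3. In each remaining gadget, the copies of $\{s\}\cup R$ contribute at least $\min\{\beta x\,g(s)/2,\ Y_j\theta\}$ at level $2\theta$. By (17), this equals $\beta x\,g(s)/2$. So these gadgets have total trap mass at most $2/\beta$.

The original function therefore has mass at most $16/3+1+9/\beta\le10/\beta$. ∎

**Lemma 7.4.** $\tau_{\mathcal A}>T$.

*Proof.* We describe a relaxed trajectory as the law of a particle. In a step of $\mathcal A$, the particle picks a uniform hyperedge at its vertex, and moves to a uniform vertex of that hyperedge.

Between steps we may *exchange* two disjoint sets of duplicates of equal size. The particle picks a uniform duplicate of its vertex, the two sets are swapped by a fixed bijection, and the particle moves to the vertex that owns the resulting duplicate. On densities, this permutes $\Omega$ and then averages over each vertex. So it cannot raise the curve.

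Gadget $(j,i)$ is *active* during steps $(i-1)M_j+1,\dots,iM_j$. The particle starts at the trap of gadget $(1,1)$. After each step $k<T$, go through the classes in the order $j=m,\dots,1$. If $k=iM_j$, perform these exchanges.

- Exchange the duplicates of the trap and partner of $(j,i)$ with those of the trap of $(j,i+1)$, which now becomes active.
- If $j<m$, exchange the duplicates of the reservoir of $(j,i)$ with equally many duplicates of the active trap of class $j+1$.

The particle stays in active gadgets, entering each at its trap, until one of four failures occurs. We bound the probability that each is the first failure.

1. *It steps from a partner to the hub.* In a gadget of class $j$, this needs a step from $s$ to $s'$ and then a step from $s'$ to $O$, within $M_j$ steps. The probability is at most $(a_jM_j)^2=w_j^{-4}$. The sum over all gadgets is at most $\sum_j1/w_j\le1/8$.
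2. *It steps from a reservoir to the hub.* The expected number of steps from a trap to a reservoir is at most $\beta T=m/8$. Each is followed by this failure, while the same gadget is active, with probability at most $b_jM_j=1/m$. The total is at most $1/8$.
3. *It steps into a reservoir of class $m$.* This needs at least $m$ steps from a trap to a reservoir. By Markov's inequality, the probability is at most $1/8$.
4. *An exchange moves it from an active trap into a reservoir.* Class $j$ causes at most $W_j$ such exchanges. Each moves the particle in this way with probability at most $2Y_j/x_{j+1,1}=1/(8mW_j)$. The total is at most $1/8$.

After $T$ steps, the particle is outside the hub with probability at least $1/2$. The stationary probability of that event is $X/\Delta\le1/5$. Hence $\delta(f_T)\ge3/10>1/4$. ∎

## 8 CONCLUSION

On every connected hypergraph, the best convergence time that a one-step Lovász-Simonovits theorem can certify lies between $1/(4\gamma)$ and $O(\gamma^{-1}\log^*D)$. When repeated hyperedges are allowed, the iterated logarithm cannot be removed. For the hyperedge phase, this factor is bounded on 2-graphs and grows as $\log^*\kappa$ in the worst case. A bound below $1/(4\gamma)$ must carry more than the curve from one step to the next.

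Two questions remain open. We do not know whether the iterated logarithm is needed for regular hypergraphs, the setting of Corollary 5.2. We also do not know how well $\gamma$ can be approximated in polynomial time.
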